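# Worst-Case Coverage of Nonparametric Quantile Regression with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a fraction of the responses can lie at or below a kernel estimate of a conditional $\tau$-quantile. The estimator minimizes the check function weighted by the product kernel for $q$ unordered discrete covariates. Let $c_q(\tau)$ be the infimum of its coverage over all distributions, numbers of categories and smoothing parameters. We prove that $c_1(\tau)=\tau^2$, that $c_q(1-\alpha)=1-2^q\alpha+O(\alpha^2)$ for fixed $q$, and that $(\tau/3)^{2^q}\le c_q(\tau)\le(336\tau)^{2^q}$ for all $q$ and $\tau$. The dependence on $q$ changes at the median: $\log(1/c_q(\tau))$ equals $q\log q+O(q)$ for every $\tau>1/2$, and has exact order $2^q$ for every $\tau<1/2$. The order at $\tau=1/2$ is left open. The lower bounds give finite-sample prediction guarantees. We also show that rescaled cross-validation does not prevent undercoverage when there are many more categories than observations.

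*Keywords*: Coverage, Discrete regressors, Distribution-free inference, Kernel smoothing, Quantile regression

*JEL Classification*: C13, C14, C21

## 1 Introduction

Kernel smoothing of discrete regressors, which goes back to Aitchison and Aitken (1976), is a standard alternative to splitting a sample into cells (c.f., Racine and Li, 2004). Li and Racine (2008) and Li, Lin and Racine (2013) used it to estimate conditional distribution and quantile functions. Li, Li and Li (2021) placed the discrete kernel inside the check function of Koenker and Bassett (1978) and chose its parameters by rescaled cross-validation (RCV). Chen *et al* (2019) treated irrelevant covariates. This theory keeps the number of cells fixed and lets the smoothing parameters of the relevant covariates vanish. The kernel is most useful, however, when cells are numerous and sparse and the smoothing parameters are not negligible.

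In that situation the estimator need not be consistent, but one might hope that it keeps the defining property of a quantile, namely that about a fraction $\tau$ of the responses lie below it. The pooled sample quantile has this property, and so do the cell-by-cell quantiles. The kernel estimator interpolates between the two. How much of the property survives?

The closest earlier work is in conformal prediction. Guan (2023) showed that an uncalibrated kernel-weighted quantile can undercover. Her example has $p$ real covariates and limiting coverage $\tau/\{\tau+2p(1-\tau)\}$. Guan (2023) restored coverage by recalibrating the level, and Hore and Barber (2025) did so by randomizing the centre of the kernel. Conrad *et al* (2026) and Min, Peng and Zou (2026) study the conditional coverage of such corrected procedures. We know of no earlier work that determines the worst case of the uncorrected discrete kernel estimator, or shows that it is positive at every quantile level.

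In this paper, we study this worst case for $q$ discrete covariates, with no restriction on the distribution, the number of categories or the smoothing parameters. There are three main findings. First, with one covariate the worst coverage is exactly $\tau^2$. Second, it is positive for every $q$ and $\tau$, and at both ends of the quantile range it behaves like $\tau^{2^q}$ in a sense made precise below. Third, as $q$ grows it decays at a factorial rate when $\tau>1/2$ and at a doubly exponential rate when $\tau<1/2$. We then turn these results into out-of-sample statements, examine RCV, and give a bound for local constant estimation with mixed data.

The lower bounds rest on a duality for linear programs, in the spirit of the reciprocity and maximum principles of potential theory (Landkof, 1972). The problem can also be read as threshold contagion on a weighted graph, where the threshold $1/2$ is known to be special (Morris, 2000; Peleg, 2002). The symmetrization that we use above the median is related to those arguments and to the analysis of the jackknife+ by Barber *et al* (2021). Our first example extends the idea of Guan's, in which one central mass supports many groups of uncovered points.

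## 2 Coverage of the discrete kernel quantile estimator

Let $z=(z_1,\cdots,z_q)$ be a vector of category labels. For $\lambda\in(0,1]^q$, the discrete kernel is

$$\Lambda_\lambda(z,z')=\prod_{j=1}^q\lambda_j^{I\{z_j\ne z_j'\}}.$$

We exclude $\lambda_j=0$ so that the estimator is defined in empty cells. Throughout, $0<\tau<1$, $\alpha=1-\tau$ and $\rho_\tau(u)=u(\tau-I\{u<0\})$. For a finitely supported distribution $P$ of $(y,z)$, define $Q_\tau(z;P,\lambda)$ as the smallest minimizer over $a$ of

$$\int\rho_\tau(y'-a)\Lambda_\lambda(z,z')\,dP(y',z'). \tag{2.1}$$

This is the lower $\tau$-quantile of the kernel-weighted responses. When $P$ is the empirical distribution, it is the estimator of Li, Li and Li (2021) without continuous covariates.

Call $(y,z)$ *uncovered* if $y>Q_\tau(z;P,\lambda)$. Equivalently,

$$\int\Lambda_\lambda(z,z')I\{y'\ge y\}\,dP\le\alpha\int\Lambda_\lambda(z,z')\,dP. \tag{2.2}$$

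The object of this paper is

$$c_q(\tau)=\inf_{P,\lambda}\,P\{(y,z):y\le Q_\tau(z;P,\lambda)\}, \tag{2.3}$$

where the number of categories is unrestricted. Replacing $y$ by $-y$ gives $P\{y<Q_\tau(z;P,\lambda)\}\le1-c_q(1-\tau)$, so the same function also limits overcoverage. For $0<\theta<1$, let

$$e_q(\theta)=\sum_{k=1}^\infty k^q\theta^{k-1}.$$

Thus $e_1(\theta)=(1-\theta)^{-2}$ and $e_2(\theta)=(1+\theta)(1-\theta)^{-3}$. In general, $(1-\theta)^{q+1}e_q(\theta)$ is the Eulerian polynomial.

THEOREM 2.1. *For every $0<\tau<1$,*

$$c_1(\tau)=\tau^2,\qquad c_2(\tau)\ge\frac{\tau^4}{1+\alpha^2},$$

*and for every $q\ge1$,*

$$1-2^q\alpha\le c_q(\tau)\le\frac1{e_q(\alpha)}. \tag{2.4}$$

*In particular, $c_q(1-\alpha)=1-2^q\alpha+O(\alpha^2)$ as $\alpha\to0$ with $q$ fixed.*

Appendix B.2 contains the proof. Each smoothed covariate can double a small exceedance probability. The lower bound in (2.4) is empty once $2^q\alpha\ge1$, and the next theorem, our main result, describes what happens beyond that point.

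THEOREM 2.2. *(i) For every $q\ge1$ and $0<\tau<1$,*

$$(\tau/3)^{2^q}\le c_q(\tau)\le(336\,\tau)^{2^q}.$$

*(ii) If $\tau>1/2$, then for every $q\ge1$,*

$$\frac1{e_q(2\alpha)}\le c_q(\tau)\le\frac1{e_q(\alpha)}.$$

*Consequently, $\log(1/c_q(\tau))=q\log q+O(q)$ as $q\to\infty$ with $\tau$ fixed.*

*(iii) If $\tau<1/2$, there is an integer $k=k(\tau)$ such that $c_{q+k}(\tau)\le2^{-2^q}$ for every $q\ge1$. Consequently, $\log(1/c_q(\tau))\asymp2^q$ as $q\to\infty$ with $\tau$ fixed.*

The proof is in Appendix B.3. By part (i), coverage is bounded away from zero for each $q$ and $\tau$, and it has exact order $\tau^{2^q}$ as $\tau\to0$ with $q$ fixed.

The reason for the transition is as follows. Order the data by the response. A point is uncovered when a fraction $\tau$ of its kernel weight falls on lower points, so a small covered mass can support a cascade of larger uncovered masses. For $\tau>1/2$, the quadratic form of the kernel stays bounded along a cascade. For $\tau<1/2$ it can grow. Mass that has spread over many categories can then be concentrated again and reused, and each further covariate roughly squares the total amplification.

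## 3 Out-of-sample coverage and the RCV selected smoothing parameters

Let $\widehat Q_\tau(z;\lambda)$ be the estimator computed from $(Y_i,Z_i)$, $i\le n$. Let $\widehat Q^+_\tau(z;\lambda)$ be the same weighted quantile after adding one observation with covariate $z$ and response $+\infty$. This is the usual conformal adjustment (Vovk, Gammerman and Shafer, 2005; Guan, 2023).

THEOREM 3.1. *(i) If $(Y_i,Z_i)$, $i\le n+1$, are exchangeable and $\lambda\in(0,1]^q$ is fixed, then*

$$\mathsf P\{Y_{n+1}\le\widehat Q^+_\tau(Z_{n+1};\lambda)\}\ge c_q(\tau).$$

*(ii) Under Assumption 1 in Appendix A, for any data-dependent $\widehat\lambda\in(0,1]^q$ computed from the first $n$ observations,*

$$\mathsf P\{Y_{n+1}\le\widehat Q_\tau(Z_{n+1};\widehat\lambda)\}\ge c_q(\tau)-4\sqrt{J/n},$$

*where $J$ is the number of cells.*

*(iii) The constant $c_q(\tau)$ cannot be increased in either statement, even for i.i.d. data with $n\to\infty$.*

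The proof is in Appendix B.4. Part (i) places no restriction on the number of cells, and part (ii) applies to every form of cross-validation.

One may suspect that cross-validation would avoid the smoothing parameters that cause undercoverage. Without continuous covariates, RCV fits the estimator on the first $m=\lfloor n/2\rfloor$ observations and minimizes the average check loss on the others over a set $\mathcal H_n$. It then multiplies the minimizer by $(m/n)^{1/2}$ to obtain $\widehat\lambda$.

THEOREM 3.2. *Fix $q$, $\tau$ and $\delta>0$, and suppose that Assumption 2 holds. There is a sequence of distributions, with uniformly bounded responses and $O(n^2)$ categories per covariate, such that for i.i.d. observations from the $n$-th distribution the RCV choice satisfies*

$$\limsup_{n\to\infty}\mathsf P\{Y_{n+1}\le\widehat Q_\tau(Z_{n+1};\widehat\lambda)\}\le\frac1{e_q(\alpha)}+\delta.$$

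The proof is in Appendix B.5. For $q=1$ the bound is $\tau^2+\delta$. The example has many rare categories, so it lies outside the fixed-cell theory of Li, Li and Li (2021).

We finally allow $p$ continuous covariates, and use the local constant estimator with weights $\Lambda_\lambda(z,z')\prod_{l=1}^pK((x_l-x_l')/h_l)$.

THEOREM 3.3. *Suppose that Assumption 3 holds, and let $B_K=2+2K(0)/K(1/2)$. For every finitely supported $P$, all bandwidths and all $\lambda\in(0,1]^q$, the coverage of the local constant estimator under $P$ is at least*

$$1-\alpha B_K^p\prod_{j=1}^q(2-\lambda_j).$$

The proof is in Appendix B.6, and the argument for Theorem 3.1(i) turns it into a prediction guarantee.

Two population examples show that the positivity in Theorem 2.2(i) does not extend to continuous covariates. Let $X$ be uniform on $[0,L]$, and consider $x\in[h,L-h]$.

First, if $Y=X$ and $\tau<1/2$, the local constant quantile at $x$ is below $x$. Second, let $Y=-X^2$ and use the local linear fit at any $\tau$. By symmetry and convexity, its value at $x$ is $-x^2$ plus a $\tau$-quantile of $-h^2U^2$, where $U$ has density $K$. It is therefore below $-x^2$. In both examples the coverage is at most $2h/L$, which can be arbitrarily small.

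## 4 Numerical illustration

Table 1 evaluates Theorem 2.1 at the quantile levels used by Li, Li and Li (2021). The bounds are rounded outwards.

Table 1: Worst-case coverage with one and two discrete covariates

| | $\tau=0.10$ | $\tau=0.25$ | $\tau=0.50$ | $\tau=0.75$ | $\tau=0.90$ |
|---|---|---|---|---|---|
| $c_1(\tau)$ | 0.01 | 0.0625 | 0.25 | 0.5625 | 0.81 |
| Lower bound for $c_2(\tau)$ | 0.00005 | 0.0025 | 0.050 | 0.297 | 0.649 |
| Upper bound for $c_2(\tau)$ | 0.00053 | 0.0090 | 0.084 | 0.338 | 0.663 |

With two covariates, a fitted 90% quantile always covers at least 64.9% of the sample, and it may cover less than 66.3%. By (2.4), its coverage can fall below 47% with three covariates and below 27% with four. These are worst cases and do not describe typical data.

## 5 Conclusion

We have shown that smoothing discrete covariates can distort the level of a quantile estimator severely, but only by an amount limited by the number of covariates. The worst coverage is $\tau^2$ for one covariate. As covariates are added, it decays at a factorial rate above the median and at a doubly exponential rate below it.

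Three questions remain open. At $\tau=1/2$, our bounds place $\log(1/c_q(\tau))$ only between the orders $q\log q$ and $2^q$. We have not found the exact value of $c_q(\tau)$ for $q\ge2$. Finally, our examples use many categories, and the worst case for binary covariates may be milder.

## Appendix A Assumptions

Theorems 2.1 and 2.2 need no assumptions beyond the definitions. Section 3 uses the following.

ASSUMPTION 1. *The vectors $(Y_i,Z_i)$, $i\le n+1$, are i.i.d., and $Z_i$ takes at most $J$ values.*

ASSUMPTION 2. *The sets $\mathcal H_n\subset(0,1]^q$ are finite and non-random, and contain points $\lambda_n^\circ$ with $\lambda_n^\circ\to0$.*

ASSUMPTION 3. *The kernel $K$ is a bounded symmetric density that vanishes outside $[-1,1]$, is non-increasing on $[0,1]$, and has $K(1/2)>0$.*

Assumption 2 holds for any grids that become dense in the unit cube. Assumption 3 holds for the uniform and Epanechnikov kernels.

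## Appendix B Proofs of the main results

Condition (2.2) is unchanged if $P$ or the kernel is multiplied by a positive constant, so we work with unnormalized measures when convenient. We will use the identity

$$e_k(\theta)=1+\theta\sum_{l=0}^k\binom kle_l(\theta),\qquad k\ge0, \tag{B.1}$$

which follows from the binomial theorem.

### B.1 Preliminary lemmas

Let $W$ be a symmetric non-negative kernel that is positive on the diagonal. A *weighted sequence* $\nu$ is a finite ordered list of points $\zeta_i$, possibly repeated, with weights $\nu_i>0$. Write

$$|\nu|=\sum_i\nu_i,\qquad W\nu(z)=\sum_k\nu_kW(z,\zeta_k),\qquad W\nu_{\ge i}(z)=\sum_{k\ge i}\nu_kW(z,\zeta_k).$$

For a function $g\ge0$, call $\nu$ *$g$-admissible* if

$$W\nu_{\ge i}(\zeta_i)\le g(\zeta_i)+\alpha W\nu(\zeta_i)\quad\text{for all }i. \tag{B.2}$$

Let $v(W)$ be the supremum of $W\phi(z)$ over all $z$ and all $1$-admissible $\phi$.

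LEMMA B.1. *If $\nu$ is $g$-admissible, there is a $1$-admissible $\phi$ such that $|\nu|\le\sum_i\phi_ig(\zeta_i)$, where the sum runs over the points of $\phi$.*

*Proof.* Put $M_{ik}=W(\zeta_i,\zeta_k)(I\{k\ge i\}-\alpha)$. For an index set $\mathcal I$, consider the linear program

$$\max\sum_{i\in\mathcal I}\xi_i\quad\text{subject to}\quad\xi\ge0,\quad\sum_{k\in\mathcal I}M_{ik}\xi_k\le g(\zeta_i)\ \ (i\in\mathcal I).$$

The feasible set contains zero. It is bounded, because the $i$-th constraint bounds $\xi_i$ in terms of the earlier variables. For the full index set, the value is at least $|\nu|$.

If an optimizer has a zero coordinate, delete that index. This does not decrease the value. Repeating, we reach a set $\mathcal I$ with a strictly positive optimizer and value at least $|\nu|$. (If $\mathcal I$ is empty, there is nothing to prove.) By duality and complementary slackness, there is $\phi\ge0$ such that $\sum_i\phi_ig(\zeta_i)$ equals the value and $\sum_i\phi_iM_{ik}=1$ for every $k\in\mathcal I$. These equalities read

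$$\sum_{i\le k}\phi_iW(\zeta_i,\zeta_k)=1+\alpha W\phi(\zeta_k).$$

Hence $\phi$ is $1$-admissible after we reverse its order and delete its zero weights. ■

LEMMA B.2. *For every finitely supported $P$, the quantile estimator with weights $W$ has coverage at least $1/(1+\alpha v(W))$.*

*Proof.* Let $\mu$ be the covariate marginal of the covered part of $P$. Let $\nu$ list the uncovered atoms in increasing order of response. By (2.2), $\nu$ is $\alpha W\mu$-admissible. Lemma B.1 and the symmetry of $W$ give

$$|\nu|\le\alpha\int W\phi\,d\mu\le\alpha|\mu|v(W).$$

Since $|\mu|+|\nu|=1$, the claim follows. ■

From now until Appendix B.6, take

$$W(z,z')=\frac{\Lambda_\lambda(z,z')}{\lambda_1\cdots\lambda_q}=\prod_{j=1}^q\big(1+b_jI\{z_j=z_j'\}\big),\qquad b_j=\lambda_j^{-1}-1.$$

This kernel is positive semidefinite and at least one. Let $v_q=\sup_\lambda v(W)$ and $M_q=1+\alpha v_q$, so that $c_q(\tau)\ge1/M_q$.

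For a $1$-admissible $\phi$, condition (B.2) at the first point gives $\tau W\phi(\zeta_1)\le1$. Therefore

$$|\phi|\le1/\tau. \tag{B.3}$$

In particular, $v_0\le1/\tau$ and $M_0\le1/\tau$.

Fix a $1$-admissible $\phi$ and a point $z$. For $A\subseteq\{1,\cdots,q\}$, let $b_A=\prod_{j\in A}b_j$. Let $\phi^A$ be the subsequence of points that agree with $z$ on $A$, with weights multiplied by $b_A$; it is empty if $b_A=0$. Put $f_A=|\phi^A|$, and let $W^A$ be the product kernel formed from the coordinates outside $A$.

LEMMA B.3. *We have $W\phi(z)=\sum_Af_A$. The sequence $\phi^A$ is $g_A$-admissible for the kernel $W^A$, where*

$$g_A=1+\alpha\sum_{B\subsetneq A}W^A\phi^B.$$

*Moreover, $f_\emptyset\le1/\tau$, and for $A\ne\emptyset$,*

$$f_A\le\frac1\tau+\alpha v_{q-|A|}\sum_{B\subsetneq A}f_B. \tag{B.4}$$

*Proof.* The first claim follows by expanding the product. If $\zeta_i$ agrees with $z$ on $A$, then

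$$W(\zeta_i,z')=W^A(\zeta_i,z')\sum_{B\subseteq A}b_BI\{z'_B=z_B\}.$$

Insert this in (B.2), and keep only the term $B=A$ on the left. This gives the second claim.

Now apply Lemma B.1 to $\phi^A$ with the kernel $W^A$. For some $\phi'$ that is $1$-admissible for $W^A$,

$$f_A\le|\phi'|+\alpha\sum_{B\subsetneq A}f_B\,\sup_{z'}W^A\phi'(z').$$

Together with (B.3), this gives the remaining claims. ■

### B.2 Proof of Theorem 2.1

*Lower bounds.* For $q=1$, Lemma B.3 gives $v_1\le2/\tau+\alpha/\tau^2$. Hence $M_1\le(1+\alpha/\tau)^2=\tau^{-2}$.

For $q=2$, it gives $f_{\{j\}}\le M_1/\tau\le\tau^{-3}$. It also gives $f_{\{1,2\}}\le(1+\alpha\Sigma)/\tau$, where $\Sigma=f_\emptyset+f_{\{1\}}+f_{\{2\}}$. Thus

$$1+\alpha W\phi(z)\le\frac{1+\alpha\Sigma}\tau\le\frac1{\tau^2}+\frac{2\alpha}{\tau^4}=\frac{1+\alpha^2}{\tau^4}.$$

For general $q$, let $S=\sup_zW\phi(z)$, which is finite. Apply (B.2) at the first point that agrees with $z$ on $A$. This gives $f_A\le1+\alpha S$, and hence $S\le2^q(1+\alpha S)$. If $2^q\alpha<1$, it follows that $M_q\le(1-2^q\alpha)^{-1}$.

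*Upper bound.* Fix $\alpha'<\alpha$. Place a *base* atom of mass one at $z=0$ with response $-1$. For each $A\subseteq\{1,\cdots,q\}$, spread the mass

$$\nu_A=\alpha'e_{q-|A|}(\alpha')$$

evenly over $N$ atoms of *type $A$*. These atoms have response $q-|A|$ and $z_j=0$ for $j\in A$. For $j\notin A$, each has a private label that no other atom uses. By (B.1),

$$1+\sum_{B\supseteq A}\nu_B=e_{q-|A|}(\alpha'). \tag{B.5}$$

In particular, the total mass is $e_q(\alpha')$.

Take every $\lambda_j=\epsilon$, and divide the kernel weights at an atom of type $A$ by $\epsilon^{q-|A|}$. The base and the other atoms of types $B\supseteq A$ receive weight one. Atoms of the remaining types receive weight at most $\epsilon$. The contribution of the atom itself vanishes as $N\to\infty$.

The base and the types $B\supsetneq A$ have smaller responses. So, letting $N\to\infty$ and then $\epsilon\to0$, the ratio of the two integrals in (2.2) tends to $\nu_A/e_{q-|A|}(\alpha')=\alpha'$. For suitable $\epsilon$ and $N$, only the base is covered, and $c_q(\tau)\le1/e_q(\alpha')$. Let $\alpha'\uparrow\alpha$.

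The remaining statements follow from $e_1(\alpha)=\tau^{-2}$ and $e_q(\alpha)=1+2^q\alpha+O(\alpha^2)$. ■

### B.3 Proof of Theorem 2.2

*Step 1: the lower bound in (i).* Let $S_k=\max_{|A|=k}\sum_{B\subseteq A}f_B$. Every proper subset of $A$ lies in one of its $k$ subsets of size $k-1$. By Lemma B.3,

$$S_0\le1/\tau,\qquad S_k\le1/\tau+kM_{q-k}S_{k-1}.$$

Induction on $k$ gives $S_k\le\tau^{-1}(k+1)!\,M_{q-1}\cdots M_{q-k}$. At $k=q$, this bounds $v_q$ by a number that is at least $1/\tau$. The same number then bounds $1+\alpha v_q$, so

$$M_q\le\tau^{-1}(q+1)!\,M_0\cdots M_{q-1}.$$

Consequently $M_q\le\overline M_q$, where $\overline M_0=1/\tau$ and $\overline M_q=(q+1)\overline M_{q-1}^2$. By Jensen's inequality and $\sum_{k\ge1}2^{-k}(k+1)=3$,

$$2^{-q}\log\overline M_q\le\log\frac1\tau+\sum_{k\ge1}2^{-k}\log(k+1)\le\log\frac3\tau.$$

*Step 2: part (ii).* For a weighted sequence $\psi$, define

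$$\|\psi\|_A^2=\sum_{i,k}\psi_i\psi_kW^A(\zeta_i,\zeta_k),$$

and put $N_A=\|\phi^A\|_A$. Since $1\le W^A\le W^B$ for $B\subseteq A$, we have $f_A\le N_A$ and $\|\phi^B\|_A\le N_B$.

Multiply the admissibility inequalities for $\phi^A$ by its weights and sum. By symmetry of $W^A$, the left side is at least $N_A^2/2$. On the right side, use the Cauchy–Schwarz inequality for the positive semidefinite kernel $W^A$. This gives

$$\tfrac12N_A^2\le N_A+\alpha N_A\sum_{B\subseteq A}N_B.$$

Therefore

$$(1-2\alpha)N_A\le2+2\alpha\sum_{B\subsetneq A}N_B.$$

Since $2\alpha<1$, induction on $|A|$ and (B.1) yield $N_A\le2e_{|A|}(2\alpha)$. Hence

$$M_q\le1+2\alpha\sum_{k=0}^q\binom qke_k(2\alpha)=e_q(2\alpha).$$

The upper bound on $c_q(\tau)$ is (2.4).

Finally, $\log e_q(\theta)=q\log q+O(q)$ for fixed $\theta$. The term $k=q$ of the series gives the lower estimate. The inequality $k^q\le q!\,e^{tk}t^{-q}$, with $t=\frac12\log(1/\theta)$, gives the upper estimate.

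*Step 3: a cascade indexed by ternary digits.* Fix $T\ge2$ and set

$$a_j=2T^{2^{j-1}},\qquad u_j=2^ja_j,\qquad\omega_j=4^ja_j,\qquad\lambda_j=1/\omega_j.$$

Then $a_j\ge2^j$, $a_j\omega_j=u_j^2$ and $u_j=4Ta_1\cdots a_{j-1}$. The $j$-th factor $W_j$ of the kernel equals $\omega_j$ for equal labels and one otherwise.

For $0\le s<3^q$, write $s=\sum_jd_j3^{j-1}$ with $d_j\in\{0,1,2\}$. Define a measure on covariates by $P_s=\bigotimes_jP_{s,j}$, where

- if $d_j=0$, then $P_{s,j}$ is mass one at the label $\lfloor s/3^j\rfloor$;
- if $d_j=1$, then $P_{s,j}$ is mass $u_j$ spread evenly over a fixed set of at least $2^j\omega_j$ labels, none of which occurs in the other two cases;
- if $d_j=2$, then $P_{s,j}$ is mass $a_j$ at the label $\lfloor s/3^j\rfloor+1$.

Let $P_{-1}=P_0/(4T)$. The last measure has mass $a_1\cdots a_q\ge T^{2^q-1}$, so

$$|P_{-1}|\Big/\sum_s|P_s|\le T^{-2^q}. \tag{B.6}$$

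Put $\pi_j(0)=\omega_j$, $\pi_j(1)=u_j$, $\pi_j(2)=a_j\omega_j$ and $\pi_s=\prod_j\pi_j(d_j)$. We claim that, for $s\ge0$ and $z$ in the support of $P_s$,

$$WP_s(z)\ge\pi_s,\qquad WP_{s-1}(z)\ge\frac{\pi_s}{4T},\qquad\sum_{t\ge s}WP_t(z)\le21\pi_s. \tag{B.7}$$

The first inequality is immediate, and so is the second when $s=0$. For $s\ge1$, let $i$ be the position of the lowest non-zero digit of $s$, and compare $s-1$ with $s$ one coordinate at a time.

- For $j>i$, we have $P_{s-1,j}=P_{s,j}$, which contributes at least $\pi_j(d_j)$.
- For $j<i$, the digit of $s-1$ is $2$, and its label is $\lfloor(s-1)/3^j\rfloor+1=s/3^j=z_j$. It contributes $a_j\pi_j(0)$.
- Coordinate $i$ contributes at least its mass, which is $1$ if $d_i=1$ and $u_i$ if $d_i=2$. In both cases this equals $\pi_i(d_i)/u_i$.

The product is at least $\pi_sa_1\cdots a_{i-1}/u_i=\pi_s/(4T)$.

For the third inequality, let $t\ge s$ have digits $d_j'$. Then $W_jP_{t,j}(z_j)$ is at most the following quantity.

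| | $d_j'=0$ | $d_j'=1$ | $d_j'=2$ |
|---|---|---|---|
| $d_j=0$ | $\omega_j$ | $u_j$ | $a_j$ |
| $d_j=1$ | $1$ | $(1+2^{-j})u_j$ | $a_j$ |
| $d_j=2$ | $\omega_j$ | $u_j$ | $a_j\omega_j$ |

The top right entry uses $\lfloor t/3^j\rfloor+1>\lfloor s/3^j\rfloor$. Each row sums to at most $(1+3\cdot2^{-j})\pi_j(d_j)$. Summing over all digit strings gives the bound

$$\pi_s\prod_j(1+3\cdot2^{-j})\le e^3\pi_s\le21\pi_s.$$

This proves (B.7).

*Step 4: the upper bound in (i).* The bound is trivial for $\tau>1/336$. Otherwise take $T=1/(168\tau)\ge2$, and give $P_s$ the response $s$. Condition (2.2) says that $\tau$ times the weight on responses at least $y$ does not exceed $\alpha$ times the weight on smaller responses. By (B.7), it holds at every stage $s\ge0$, because

$$21\tau\le42\alpha\tau=\frac\alpha{4T}.$$

Now (B.6) gives $c_q(\tau)\le(168\tau)^{2^q}$.

*Step 5: part (iii).* We use Step 3 with $T=2$, and add $k$ covariates that let each stage grow gradually.

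Since $\alpha/\tau>1$, we can fix $\eta\in(\tau/\alpha,1)$. Then $\tau/(1-\eta)<\alpha\eta/(1-\eta)$. Choose, in this order, $\gamma>1$ close to one with $\gamma\eta<1$, a large integer $\ell$ with $\gamma^\ell\ge168$, and a large integer $k\ge\ell$, so that

$$\tau\left(\frac1{1-\gamma\eta}+21\ell\gamma^\ell\eta^k\right)\le\alpha\sum_{r=1}^\ell(\eta/\gamma)^r. \tag{B.8}$$

These choices depend only on $\tau$.

Give each new covariate the smoothing parameter $\eta$. For an integer $i$, let $w(i)$ have coordinates $\lfloor(i+j)/k\rfloor$, $j=1,\cdots,k$. The vectors $w(i)$ and $w(i')$ differ in $\min(|i-i'|,k)$ places, so their kernel weight is $\eta^{\min(|i-i'|,k)}$.

For $i=s\ell+l$, with $-1\le s<3^q$ and $1\le l\le\ell$, place the measure

$$\gamma^{l-\ell}P_s\otimes\delta_{w(i)}$$

at response $i$. We call the responses with a common $s$ a *block*.

Consider an atom $(z,w(i))$ in a block $s\ge0$. Put $\Pi=WP_s(z)$ and $U=\gamma^{l-\ell}\Pi$. By (B.7),

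$$WP_{s-1}(z)\ge\Pi/168,\qquad\sum_{t\ge s}WP_t(z)\le21\Pi.$$

For $1\le r\le\ell$, the response $i-r$ carries weight $U(\eta/\gamma)^r$ if it lies in block $s$. If it lies in block $s-1$, it carries at least $\gamma^{l-r}\eta^r\Pi/168\ge U(\eta/\gamma)^r$.

For $0\le r<k$, the response $i+r$ carries weight $U(\gamma\eta)^r$ if it lies in block $s$. If it lies in a later block, it carries at most $21\gamma^{l+r-2\ell}\eta^r\Pi\le U(\gamma\eta)^r$. The responses $i+r$ with $r\ge k$ together carry at most $21\ell\eta^k\Pi\le21\ell\gamma^\ell\eta^kU$.

By (B.8), the atom is uncovered. The mass of block $s$ is the same multiple of $|P_s|$ for every $s$, so (B.6) gives $c_{q+k}(\tau)\le2^{-2^q}$. Together with Step 1, this shows that $\log(1/c_q(\tau))\asymp2^q$. ■

### B.4 Proof of Theorem 3.1

(i) We have $Y_{n+1}>\widehat Q^+_\tau(Z_{n+1};\lambda)$ exactly when observation $n+1$ satisfies (2.2) under the empirical distribution of all $n+1$ observations. By exchangeability, the probability of this event is the expected fraction of uncovered observations. That fraction is at most $1-c_q(\tau)$.

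(ii) Let $P$ be the population distribution and $P_n$ the empirical one. The in-sample coverage is at least $c_q(\tau)$ for every $\lambda$. Given the sample, the out-of-sample coverage differs from it by at most

$$\sum_z\sup_t|(P_n-P)(Y\le t,Z=z)|.$$

Apply symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) and then Doob's $L^2$ inequality, with the observations of cell $z$ ordered by response. The expectation of the $z$-th term is at most $4\{P(Z=z)/n\}^{1/2}$. By the Cauchy–Schwarz inequality, these bounds sum to at most $4\sqrt{J/n}$.

(iii) Choose $(P,\lambda)$ with coverage close to $c_q(\tau)$, and add a small atom whose response is below all the others. Since the kernel is positive, (2.2) becomes strict at each of the finitely many atoms that were uncovered. By the law of large numbers, their responses exceed both $\widehat Q_\tau$ and $\widehat Q^+_\tau$ with probability tending to one. ■

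### B.5 Proof of Theorem 3.2

Choose $\alpha'<\alpha$ such that $E=e_q(\alpha')$ satisfies $1/E<1/e_q(\alpha)+\delta/2$. Choose $\epsilon>0$ and $0<\varrho<\min(\tau,\delta/2)$ with

$$\alpha'+\frac{(\epsilon+\varrho)E}{1-\varrho}<\alpha. \tag{B.9}$$

Take $\epsilon<1$, and write $\varrho=\varrho_0+q\varrho_1$ with $\varrho_1>0$ and $q\varrho_1<\tau\epsilon\varrho_0$. Choose $R$ with $\alpha(R-1)\varrho_1>q+1$.

With probability $1-\varrho$, draw from the normalized measure of Appendix B.2 with $N=n^2$. Call this the *main part*. The rest of the distribution uses two new labels, $\mathsf a$ and $\mathsf b$. The cell $z^0=(\mathsf a,\cdots,\mathsf a)$ has probability $\varrho_0$ and response zero. For each $j$, the cell $z^j$, obtained by changing coordinate $j$ of $z^0$ to $\mathsf b$, has probability $\varrho_1$ and response $-R$.

The following statements hold with probability tending to one. They depend on finitely many sample proportions, and hence hold uniformly in $\lambda$.

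If $\lambda_j>\epsilon$, the share of the training weight at $z^j$ that falls on the response $-R$ is at most $q\varrho_1/(\epsilon\varrho_0)+o_P(1)<\tau$. The fitted value there is then at least $-1$. The average validation loss is therefore at least $\alpha(R-1)\varrho_1+o_P(1)>q+1$.

At $\lambda_n^\circ$, the fitted value in each cell $z^j$, $j\ge1$, is $-R$. At $z^0$, the share of the weight on $-R$ is at most $q\varrho_1/\varrho_0+o_P(1)<\tau$. In the main part this share is at most $\varrho+o_P(1)<\tau$, because the cells $z^j$ receive the smallest possible kernel weight. So the fitted values outside $z^1,\cdots,z^q$ lie in $[-1,q]$, and the average validation loss is at most $q+1$.

It follows that every coordinate of the minimizer is at most $\epsilon$. The same is true of $\widehat\lambda$.

Now let the new observation have type $A$. With probability $1-O(1/n)$, its private labels do not occur in the sample. Divide its kernel weights by $\prod_{j\notin A}\widehat\lambda_j$. The base and the types $B\supseteq A$ receive weight one, the other types receive at most $\epsilon$, and the new cells receive at most one.

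By (B.5), the share of the weight on responses at least $Y_{n+1}$ is at most the left side of (B.9), up to $o_P(1)$. Thus the observation is uncovered with probability tending to one. The limit superior of the coverage is at most $1/E+\varrho$. ■

### B.6 Proof of Theorem 3.3

We use a covering argument of the kind found in Devroye and Wagner (1980). Let $W$ be the mixed kernel, let $\phi$ be $1$-admissible for $W$, and put $S=\sup W\phi<\infty$. Fix $(x,z)$.

In continuous coordinate $l$, cover $[x_l-h_l,x_l+h_l]$ by four closed intervals of length $h_l/2$. The kernel centred at $x_l$ is at most $K(0)$ on the inner two and at most $K(1/2)$ on the outer two. Between two points of the same interval, the kernel is at least $K(1/2)$.

In discrete coordinate $j$, the kernel centred at $z_j$ equals $\lambda_j+(1-\lambda_j)I\{z_j'=z_j\}$. It is at least $\lambda_j$ between any two labels, and equals one between equal labels.

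Multiplying over the coordinates gives

$$W((x,z),\cdot)\le\sum_G\beta_GI_G,$$

where $W\ge\kappa_G>0$ on $G\times G$, and

$$D:=\sum_G\frac{\beta_G}{\kappa_G}\le B_K^p\prod_j(2-\lambda_j).$$

Condition (B.2) at the first point of $\phi$ in $G$ gives $\kappa_G\phi(G)\le1+\alpha S$. Hence $S\le D(1+\alpha S)$. If $\alpha D<1$, then $1+\alpha v(W)\le(1-\alpha D)^{-1}$, and Lemma B.2 applies. Otherwise the stated bound is trivial. ■
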